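# Weisfeiler–Lehman goes Narrow: The Exact Minimum Width of Universal Graph and Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) approximate every continuous function that respects the Weisfeiler–Lehman test, but how wide they must be has remained open. Beddar-Wiesing et al. showed that one real number per node can code the unfolding trees of a static or dynamic graph, provided that inputs of small total probability are discarded. For uniform approximation, the known widths grow with the number of nodes. For deep Recurrent Neural Networks (RNNs), the known bounds on the width do not meet either. This paper treats both questions together on dynamic graphs. With $d$ input and $m$ output coordinates per node, the minimum width for uniform approximation is exactly $d+m$, as soon as graphs may have $m+2$ nodes or sequences have at least $m+1$ steps. This holds for tanh, sigmoid, softplus, ELU and leaky ReLU, among others. For ReLU, the minimum is $d+m$ for RNNs, and $d+m$ or $d+m+1$ on graphs. The upper bound evaluates an unfolding tree with a single working number per node. The lower bound follows from the Borsuk–Ulam theorem.

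## 1 Introduction

A message-passing GNN sees a node only through its unfolding tree, or equivalently through its color in the Weisfeiler–Lehman (1–WL) test [2, 3, 4, 5]. Subject to this restriction, sufficiently large GNNs are universal approximators [6, 7]. For any universal architecture, a basic question is its *minimum width*: how many neurons per layer are needed when the depth is free? For feed-forward networks this has been studied at length [15–20].

On graphs with real attributes, there are two reasons to expect the answer to grow with the number $N$ of nodes. A continuous injective code for $N$ neighbors in $\mathbb R^d$ needs at least $Nd$ coordinates [8]. Moreover, an unfolding tree is deeply nested, and its direct evaluation keeps a partial result for each level. The best upper bounds known to us are indeed of order $Nd+m$.

Beddar-Wiesing et al. [1] point in the opposite direction. They cut the attribute space into separated cells and code a node's whole sequence of unfolding trees by one real number. Hidden dimension one is then enough for both the graph part and the recurrent part of their model. The gaps between the cells are essential to this code, so the approximation holds only in probability. The components that manipulate the code may also be arbitrarily wide.

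We show that a single working number also suffices for uniform approximation. A number holding a partial result $y$ can take on a second value $P$ in the form $P+\varepsilon y$. No continuous function separates the two again. However, the network can recompute $P$ from the attributes and subtract it. One number can therefore serve as the whole stack of a recursive evaluation, and no gaps are needed. The main contributions are the following.

- Standard layers of width $d+m$ are uniformly universal on attributed static and dynamic graphs, whatever the number of nodes and timesteps. ReLU needs at most one more neuron.
- With any monotone activation, width $d+m-1$ is insufficient at every depth.
- These bounds give the exact minimum width of GNNs, deep RNNs and permutation-equivariant set networks. For RNNs the result includes ReLU.
- For approximation in probability, the exact minimum width is $\max\{d,m,2\}$.

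Section 2 reviews earlier work and Section 3 fixes the model. Section 4 shows how to evaluate unfolding trees with one number. Section 5 states the width theorems, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related Work

Uniform universality of GNNs modulo 1–WL is proved in [6, 7] with no bound on the width. The injective multiset codes of Amir et al. [8] lead to hidden dimension of order $Nd$. Dimension one suffices for discrete attributes [8, 9] and for approximation in probability [1, 2, 3]. For a single pooling step, the dimension must grow with the size of the set [10, 11]. Loukas [12] proves universality with unbounded width, and lower bounds on depth times width at finite precision.

For equivariant networks on sets of size $N$, Segol and Lipman [13] obtain width $d+m+\binom{N+d}{d}$. For attention on sets, Furuya et al. [14] obtain a token dimension independent of $N$. Sets need no nested aggregation. On general graphs we know of no earlier uniform approximation theorem with a width independent of $N$.

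For feed-forward ReLU networks, Hanin and Sellke [15] place the minimum width between $d+1$ and $d+m$. Other activations are treated in [16, 17]. Hwang [20] shows that $\max\{2d+1,m\}$ plus at most two neurons suffice, so $d+m$ is in general *not* the feed-forward answer. For deep RNNs, Song et al. [21] prove uniform universality at width $d+m+c$, where $c\ge2$ depends on the activation, without a matching lower bound. In $L^p$, coding schemes [18, 19] give the value $\max\{d,m,2\}$ for ReLU-like feed-forward and recurrent networks [19].

Several tools below come from other work. The polynomials of Section 4.1 are attributed versions of tree homomorphism counts [24]. Adding a value to an occupied register by computing and uncomputing is due to Ben-Or and Cleve [22]. Saving a register through a limit $\varepsilon\to0$ parallels the width-two branching programs of Bringmann, Ikenmeyer and Zuiddam [23], and commutator arguments for residual networks [25]. Perturbing a narrow network until its layers are injective follows Johnson [16].

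## 3 Notation and Preliminaries

| Notation | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\lvert\cdot\rvert$ | Euclidean norm |
| $\{\!\{\cdot\}\!\}$ | multiset |
| $\mathbf 1$ | all-ones vector |
| $d\ge1,\ k\ge0,\ m\ge1$ | dimensions of node attributes, edge attributes and outputs |
| $ne_v(t)$ | neighbors of $v$ at time $t$ |

**Definition 3.1 (Dynamic graph).** A dynamic graph $G$ consists of a finite node set $\mathcal V$ and, for each $t\in[T]$, a simple undirected graph on $\mathcal V$ with node attributes $\alpha_v(t)\in[-1,1]^d$ and edge attributes $\omega_{uv}(t)\in[-1,1]^k$. A *pattern* is a triple $(G,v,t)$. The set $\mathcal D_{N,T}$ of patterns with $\mathcal V\subseteq[N]$ is a finite disjoint union of cubes, and hence a compact metric space.

For a signal $y=(y_v(t))$ and a monomial $g$ in the edge attributes, define aggregation and delay by

$$(A_gy)_v(t)=\sum_{u\in ne_v(t)}g(\omega_{uv}(t))\,y_u(t),\qquad (Sy)_v(t)=\begin{cases}y_v(t-1),&t>1,\\0,&t=1.\end{cases}$$

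Both act coordinatewise on vector signals. Matrices act separately at each pair $(v,t)$.

**Definition 3.2 (Network).** A network with activation $\sigma$, applied entrywise, starts from $\mathbf h^{(0)}=\alpha$ and computes

$$\mathbf h^{(i)}=\sigma\big(W_i\mathbf h^{(i-1)}+U_iA_{g_i}\mathbf h^{(i-1)}+R_iS\mathbf h^{(i)}+b_i\big),\qquad i\in[L],\ L\ge1.\tag{1}$$

Each layer is evaluated in order of increasing $t$. The output is $\varphi(G,v,t)=C\mathbf h^{(L)}_v(t)+c\in\mathbb R^m$. The *width* is the largest dimension among $\mathbf h^{(1)}_v(t),\dots,\mathbf h^{(L)}_v(t)$.

**Remark 3.3.** There are no inner networks, so every neuron counts toward the width. For $T=1$ and $k=0$, Eq. (1) is the standard GNN layer of [5]. On complete graphs this is the equivariant set layer of [13]. For $N=1$, Eq. (1) is the standard deep RNN with zero initial state.

**Definition 3.4 (Activations).** The function $\sigma$ is *regular* if it is continuous, not affine, and $C^2$ outside a finite set. A regular $\sigma$ is *flexible* if it is strictly monotone or not piecewise linear.

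Tanh, sigmoid, softplus, ELU and leaky ReLU are flexible and monotone. ReLU is regular and monotone, but not flexible.

## 4 Unfolding Trees and Their Evaluation

### 4.1 Equivalence and Tree Polynomials

In this subsection, node attributes may be arbitrary vectors of any fixed dimension.

**Definition 4.1.1 (Unfolding tree).** Let $\mathbf T^j_v(0)=\bot$ for all $j$. For $t\in[T]$, let $\mathbf T^0_v(t)=\alpha_v(t)$ and

$$\mathbf T^{j+1}_v(t)=\Big(\alpha_v(t),\ \mathbf T^j_v(t-1),\ \{\!\{(\omega_{uv}(t),\mathbf T^j_u(t)):u\in ne_v(t)\}\!\}\Big).$$

Two patterns are *unfolding equivalent* if their trees agree for every $j$. A function is *invariant* if it takes equal values on equivalent patterns.

For $T=1$ this is 1–WL equivalence with node and edge attributes. In general the trees determine $t$, and they determine the sequence of snapshot unfolding trees up to time $t$ used in [1]. All functions of that sequence are therefore invariant. Every network is invariant too, since by induction $\mathbf h^{(i)}_v(t)$ depends only on $\mathbf T^{i+t}_v(t)$.

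**Definition 4.1.2 (Tree polynomial).** The tree polynomials are the functions of patterns obtained from the constant $1$ and the coordinates of $\alpha$ by linear combinations, squaring, and the operators $A_g$ and $S$.

They form an algebra, because $4PQ=(P+Q)^2-(P-Q)^2$.

**Proposition 4.1.3 (Functions of unfolding trees).** *Two patterns are equivalent if and only if all tree polynomials agree on them. On a compact set of patterns with at most $N$ nodes, every continuous invariant real function is a uniform limit of tree polynomials.*

The proof is in Apx. A.1.

### 4.2 Evaluation with a Single Real Number

Fix a regular $\sigma$, integers $r\ge w\ge1$, and a class $\mathcal G$ of dynamic graphs with $T$ snapshots and degrees at most $\Delta$. A *state* is a signal $H_v(t)\in\mathbb R^w$. Its $w$ coordinates are the *registers*, and $\|H\|$ is its largest absolute entry.

**Definition 4.2.1 (Attainable map).** A *block* is a network of width at most $r$, with input and output dimension $w$ and with $U_1=0$, run on a state in place of $\alpha$. A map on states is *attainable* if it is a limit of blocks. Limits are uniform over all graphs in $\mathcal G$ and all $\|H\|\le K$, for each $K$.

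**Lemma 4.2.2.** *Compositions and limits of attainable maps are attainable. So are the following maps:*

1. *$H\mapsto WH+UA_gH+b$;*
2. *$H\mapsto(I-RS)^{-1}H=\sum_{j<T}R^jS^jH$;*
3. *the map that applies $\sigma$ to one register and fixes the others.*

**Lemma 4.2.3.** *Suppose that $\sigma$ is flexible or $r\ge w+1$. For all $K,\eta>0$ there are $\varepsilon\in(0,\eta)$ and a continuous $\theta:\mathbb R\to\mathbb R$ with*

$$|\theta(s)-s-\varepsilon s^2|\le\eta\varepsilon\qquad\text{for }|s|\le K,$$

*such that applying $\theta$ to one register and fixing the others is attainable.*

Thus a register can be aggregated, delayed or squared by a very small amount. The next theorem amplifies these small effects.

**Theorem 4.2.4 (One working register).** *Suppose that $\sigma$ is flexible or $r\ge w+1$. Let $x$ be a list of registers, regarded as node attributes, and let $y$ be another register. For every tree polynomial $P$, the map*

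$$\mathrm{ADD}_P:\quad y\leftarrow y+P(x),$$

*which fixes all other registers, is attainable. If $P$ is built without squaring, this holds for every regular $\sigma$ with $r=w$.*

The proofs are in Apx. A.2–A.4.

## 5 Approximation Capability of Narrow Networks

### 5.1 Uniform Approximation

**Definition 5.1.1.** A width is *uniformly universal* on $\mathcal D_{N,T}$ if networks of at most that width approximate every continuous invariant $f:\mathcal D_{N,T}\to\mathbb R^m$ uniformly to any precision. The smallest such width is $w_{\min}$.

**Theorem 5.1.2 (Upper bound).** *For all $N$ and $T$, we have $w_{\min}\le d+m$ if $\sigma$ is flexible, and $w_{\min}\le d+m+1$ if $\sigma$ is regular. For $N=1$ and ReLU, $w_{\min}\le d+m$.*

**Theorem 5.1.3 (Lower bound).** *Let $\sigma$ be continuous and monotone, and let $N\ge m+2$ or $T\ge m+1$. There is a continuous invariant $f$ such that every network of width less than $d+m$ satisfies $\max|f-\varphi|\ge1$. If $N\ge m+2$, this error occurs on the complete graph with $N$ nodes.*

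The proofs are in Apx. A.5 and A.6. Together they give the main result.

**Theorem 5.1.4 (Minimum width).** *Let $N\ge m+2$ or $T\ge m+1$. For every flexible monotone activation,*

$$w_{\min}=d+m.$$

*The same holds for deep ReLU RNNs on sequences of length $T\ge m+1$. For ReLU on graphs, $w_{\min}\in\{d+m,\,d+m+1\}$.*

**Corollary 5.1.5.** *Let $\sigma$ be flexible.*

1. *If $\sigma$ is monotone and $N\ge m+2$, the minimum width at which set networks uniformly approximate all continuous permutation-equivariant maps $([-1,1]^d)^N\to(\mathbb R^m)^N$ is $d+m$.*
2. *Fix $T$ and $\Delta$. Every network (1), of any width and with any continuous activation, is a uniform limit of $\sigma$-networks of width $d+m$ on the class of all graphs of degree at most $\Delta$, with no bound on their size.*

The proof is in Apx. A.7.

### 5.2 Approximation in Probability

In the setting of [1], space partitioning can compress the inputs and the outputs into single numbers.

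**Theorem 5.2.1.** *Let $\sigma$ be flexible. For every Borel probability measure $\mu$ on $\mathcal D_{N,T}$, every Borel invariant $f:\mathcal D_{N,T}\to\mathbb R^m$ and all $\varepsilon,\lambda>0$, some network of width at most $\max\{d,m,2\}$ satisfies*

$$\mu(|f-\varphi|\le\varepsilon)\ge1-\lambda.$$

*If $\sigma$ is also monotone, no smaller width has this property.*

The proof is in Apx. A.8.

### 5.3 Discussion

- **Relation to pooling lower bounds.** The bounds of [8, 10, 11] concern a single aggregation. Our networks aggregate many times, one scalar at a time, and never hold an injective code of a neighborhood.
- **Richer messages do not help.** Delete the edge between $v_+$ and $v_-$ in Apx. A.6. These two nodes then receive the same message. Hence the lower bound persists when $U_iA_{g_i}\mathbf h$ is replaced by any continuous function of the multiset of neighbor states.
- **Graph and recurrent layers must be interleaved.** Suppose that all message passing comes first, as in [1], and that each node hands fewer than $Nd$ continuous features to its RNN. Take $T=2$ and an end $v$ of a path with $N$ nodes. The vector $z(t)=((A_1^j\alpha)_v(t))_{0\le j<N}$ is an invertible, triangular image of $\alpha(t)$. By Borsuk–Ulam, there is a unit vector $a\in\mathbb R^{Nd}$ for which $\alpha(1)=a$ and $\alpha(1)=-a$ give $v$ the same features. Put $\alpha(2)=a$. The two inputs then have equal outputs at $v$, while $|z(2)-z(1)|^2$ is zero on one and bounded away from zero on the other.
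- **Cost.** Each squaring, aggregation or delay calls its argument twice, and the weights grow as the error shrinks. The theorems make no claim about efficiency or training.

## 6 Conclusion and Future Work

A single real number per node can carry the evaluation of an unfolding tree in the uniform norm, provided that the attributes can be read again. Consequently $d+m$ neurons suffice on static graphs, sequences and dynamic graphs of any size. For monotone activations, none of them can be spared.

For ReLU on graphs, we have not decided between $d+m$ and $d+m+1$. Exact values for non-monotone activations, and for $N\le m+1$ together with $T\le m$, also remain open. So does the depth required at the minimum width.

## A Appendix

### A.1 Proof of Prop. 4.1.3

Let $\mathcal P_j$ be the algebra of tree polynomials that depend only on $\mathbf T^j_v(t)$. Since $\mathbf T^{j+1}$ determines $\mathbf T^j$, we have $\mathcal P_j\subseteq\mathcal P_{j+1}$. The operators $A_g$ and $S$ map $\mathcal P_j$ into $\mathcal P_{j+1}$. Hence every tree polynomial lies in some $\mathcal P_j$ and is invariant.

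We show by induction that $\mathcal P_j$ separates distinct trees of depth $j$. Different root attributes are separated by a coordinate, which also settles $j=0$. Two trees of depth $j+1$ can differ in two other ways.

- *Their second components differ.* If one of these is $\bot$, then $S1$ separates the trees. Otherwise $SQ$ does, for some $Q\in\mathcal P_j$.
- *Some pair $(\omega^*,\mathbf T^*)$ has different multiplicities in their multisets.* Only finitely many trees and edge attributes occur in the two multisets. Multiplying affine functions of separating polynomials gives $Q\in\mathcal P_j$ that equals $1$ on $\mathbf T^*$ and $0$ on the other occurring trees. Likewise, some polynomial $\sum_gc_g\,g$ equals $1$ at $\omega^*$ and $0$ at the other occurring edge attributes. Then $\sum_gc_gA_gQ$ counts the multiplicity of the pair.

By the Stone–Weierstrass theorem, the closure of a unital algebra of continuous real functions on a compact space consists of all continuous functions that agree wherever all members of the algebra agree. This gives the second claim. ∎

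### A.2 Proof of Lem. 4.2.2

A composition of blocks is a block. Indeed, the second block has $U_1=0$, so its first layer absorbs the affine output map of the first block.

Since $\|A_gH\|\le\Delta\|H\|$ and $T$ is fixed, each block is bounded and uniformly continuous on $\|H\|\le K$, uniformly over $\mathcal G$. These properties pass to limits. Hence $\Phi_n\to\Phi$ and $\Psi_n\to\Psi$ imply $\Phi_n\circ\Psi_n\to\Phi\circ\Psi$. Closure under limits follows by a diagonal argument.

Choose $a$ with $\sigma_1:=\sigma'(a)\ne0$, and put $\sigma_0=\sigma(a)$. As $\delta\to0$,

$$\iota_\delta(s):=\frac{\sigma(a+\delta s/\sigma_1)-\sigma_0}{\delta}\longrightarrow s$$

uniformly on bounded sets. The offset $\sigma_0$ needs care, since $A_g$ and $S$ do not preserve constants.

*Map 1.* Let $\Lambda(H)=WH+UA_gH+b$, and define

$$E_\varepsilon(H)=\sigma(a\mathbf 1+\varepsilon H/\sigma_1)=\sigma_0\mathbf 1+\varepsilon\,\iota_\varepsilon(H).$$

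For any $\Lambda'$ of the same form as $\Lambda$, the map $\iota_\delta\circ\Lambda'\circ E_\varepsilon$ is a two-layer block. So $\Lambda'\circ E_\varepsilon$ is attainable. Giving $\Lambda'$ the parameters $W/\varepsilon$, $U/\varepsilon$ and $b-\sigma_0W\mathbf 1/\varepsilon$ shows that

$$H\longmapsto\Lambda(\iota_\varepsilon(H))+\frac{\sigma_0}{\varepsilon}(A_g1)\,U\mathbf 1\tag{2}$$

is attainable.

First take $W=I$, $b=0$ and $U=\varepsilon Q$ in (2), and let $\varepsilon\to0$. It follows that the translation $H\mapsto H+\sigma_0(A_g1)Q\mathbf 1$ is attainable for every matrix $Q$. For general $\Lambda$, follow (2) by the translation with $Q=-U/\varepsilon$. The result is $\Lambda\circ\iota_\varepsilon$, which tends to $\Lambda$.

*Map 2.* Consider the one-layer block

$$\mathbf h=\sigma\Big(a\mathbf 1+\frac{\delta}{\sigma_1}(H+QS\mathbf h)\Big),\qquad Y=\frac{\mathbf h-\sigma_0\mathbf 1}{\delta}.$$

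Since $S\mathbf h=\sigma_0(S1)\mathbf 1+\delta SY$, its output satisfies

$$Y=\iota_\delta\big(H+\sigma_0(S1)Q\mathbf 1+\delta QSY\big).$$

Fix $Q$ and let $\delta\to0$. Induction on $t$ shows that $Y\to H+\sigma_0(S1)Q\mathbf 1$, so this translation is attainable for every $Q$.

Now take $Q=R/\delta$ and precede the block by the translation belonging to $-Q$. The composite satisfies $Y=\iota_\delta(H+RSY)$. By induction on $t$, it tends to $(I-RS)^{-1}H$.

*Map 3.* A one-layer block can apply $\sigma$ to one register and $\iota_\delta$ to the others. Let $\delta\to0$. ∎

### A.3 Proof of Lem. 4.2.3

Let $\Theta$ be the set of continuous functions whose application to the chosen register is attainable. By Lem. 4.2.2, it contains $\sigma$ and all affine functions, and it is closed under composition and locally uniform limits.

*Case 1: $\sigma$ is not piecewise linear.* Then $\sigma''\ne0$ on some interval, so there is a point $a$ with $\sigma'(a)\sigma''(a)\neq0$. Put $\zeta=2\varepsilon\sigma'(a)/\sigma''(a)$. Taylor's formula gives

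$$\theta(s):=\frac{\sigma(a+\zeta s)-\sigma(a)}{\zeta\sigma'(a)}=s+\varepsilon s^2+o(\varepsilon),$$

uniformly for $|s|\le K$. Any sufficiently small $\varepsilon$ works.

*Case 2: $\sigma$ is piecewise linear.* Let $a$ be a breakpoint with slopes $p_-\ne p_+$. On any bounded set and for small $\zeta>0$,

$$\frac{\sigma(a+\zeta s)-\sigma(a)}{\zeta}=p_-s+(p_+-p_-)\max\{s,0\}.\tag{3}$$

Let $\xi_\beta(s)$ equal $s$ for $s\le0$ and $\beta s$ for $s\ge0$. We claim that $\xi_\beta\in\Theta$ for some positive $\beta\ne1$. If $\sigma$ is flexible, it is strictly monotone here, and (3) gives $\beta=p_+/p_-$. If $r\ge w+1$, one layer can compute both $\iota_\delta(s)$ and (3), while carrying the other registers through $\iota_\delta$. A linear combination of the two tends to $\xi_2$.

Also $\xi_{1/\beta}(s)=-\xi_\beta(-s)/\beta$ lies in $\Theta$. Take $\gamma\in\{\beta,1/\beta\}$, $q\in\mathbb R$ and $\ell\ge0$. Applying first $s\mapsto q+\xi_\gamma(s-q)$ and then $s\mapsto q+\gamma\ell+\xi_{1/\gamma}(s-q-\gamma\ell)$ gives the ramp

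$$s\longmapsto s+(\gamma-1)\min\{\max\{s-q,0\},\ell\}.$$

The factor $\gamma-1$ can have either sign. So for every $q$ and every real $J$, some ramp in $\Theta$ adds $0$ when $s\le q$, adds $J$ when $s\ge q+\kappa|J|$, and adds an intermediate value otherwise. The constant $\kappa$ depends only on $\beta$.

Choose a grid $s_i=-K+i\tau$, $0\le i\le n$, with $\tau=2K/n\le\eta/(3K)$. Put $J_i=\varepsilon(s_i^2-s_{i-1}^2)$, so that $|J_i|\le2K\tau\varepsilon$. Let $\theta$ apply the ramps with $(q,J)=(s_i,J_i)$ for $i=1,\dots,n$, and then add $\varepsilon K^2$. Together the ramps move a point by at most $4K^2\varepsilon$. Choose $\varepsilon<\eta$ so small that $4K^2\varepsilon+2\kappa K\tau\varepsilon<\tau/2$.

Let $|s|\le K$, and let $s_l$ be a nearest grid point. Each ramp with $i<l$ adds exactly $J_i$, and each ramp with $i>l$ adds nothing. The sum telescopes, so $|\theta(s)-s-\varepsilon s_l^2|\le2K\tau\varepsilon$. Since $|s_l^2-s^2|\le K\tau$, the total error is at most $3K\tau\varepsilon\le\eta\varepsilon$. ∎

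### A.4 Proof of Thm. 4.2.4

We use induction on the construction of $P$. The constant $1$ and the coordinates of $x$ are covered by Lem. 4.2.2. So is the map $\mathrm{MUL}_c$ that multiplies $y$ by $c$. Linear combinations follow from

$$\mathrm{ADD}_{P+Q}=\mathrm{ADD}_P\circ\mathrm{ADD}_Q,\qquad \mathrm{ADD}_{cP}=\mathrm{MUL}_c\circ\mathrm{ADD}_P\circ\mathrm{MUL}_{1/c}\quad(c\ne0).$$

Suppose that $\mathrm{ADD}_P$ is attainable, and let $\Psi$ be an attainable map that reads and changes only $y$. Then the composite

$$\mathrm{MUL}_{1/\varepsilon}\circ\mathrm{ADD}_{-P}\circ\Psi\circ\mathrm{ADD}_P\circ\mathrm{MUL}_\varepsilon:\qquad y\leftarrow\frac{\Psi(P+\varepsilon y)-P}{\varepsilon}\tag{4}$$

is attainable. Both occurrences of $P$ have the same value, because $x$ does not change. On $\|H\|\le K$, the polynomial $P$ is bounded by some $K'$, uniformly over $\mathcal G$. We make three choices of $\Psi$.

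- *Aggregation.* For $\Psi=I+\varepsilon A_g$, the new value in (4) is $y+A_gP+\varepsilon A_gy$. As $\varepsilon\to0$, this tends to $y+A_gP$.
- *Delay.* For $\Psi=(I-\varepsilon S)^{-1}=I+\varepsilon S+O(\varepsilon^2)$, the new value is $y+SP+O(\varepsilon)$.
- *Squaring.* Let $\Psi$ apply the function $\theta$ of Lem. 4.2.3, chosen for the bound $K+K'$ and some $\eta<1$. The new value is within $\eta$ of $y+(P+\varepsilon y)^2$, and hence within $\eta+\eta K(K+2K')$ of $y+P^2$. Here $K$ is arbitrary and $\eta$ can be arbitrarily small.

By closure under limits, $\mathrm{ADD}_{A_gP}$, $\mathrm{ADD}_{SP}$ and $\mathrm{ADD}_{P^2}$ are attainable. Only squaring used Lem. 4.2.3, which proves the last claim. ∎

### A.5 Proof of Thm. 5.1.2

Let $\mathcal G$ be the class of graphs with at most $N$ nodes, and let $w=d+m$. Take $r=w$ if $\sigma$ is flexible, and $r=w+1$ otherwise.

By Prop. 4.1.3, the coordinates of $f$ are approximated by tree polynomials $P_1,\dots,P_m$. Start from the state $(\alpha,0)$ and add $P_j$ to register $d+j$, for each $j$. By Thm. 4.2.4, a block approximates this map to any precision. Its first layer absorbs the embedding $\alpha\mapsto(\alpha,0)$, and its output map absorbs the projection onto the last $m$ registers. This proves the first two bounds.

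For ReLU and $N=1$, we use the following result of Hanin and Sellke [15].

> Every continuous real function on a compact subset of $\mathbb R^n$ is a uniform limit of max–min strings. These are the functions $y_l$ with $y_1=\ell_1$ and with $y_{i+1}$ equal to $\max\{y_i,\ell_{i+1}\}$ or $\min\{y_i,\ell_{i+1}\}$, where the $\ell_i$ are affine.

The continuous map $Z=(S^j\alpha,S^j1)_{0\le j<T}$ determines $t$ and $\alpha(1),\dots,\alpha(t)$. So each coordinate of $f$ has the form $F\circ Z$. The function $F$ is continuous on the image of $Z$, because $\mathcal D_{1,T}$ is compact.

For affine $\ell$, the polynomial $P=\ell\circ Z$ involves no squaring, so $\mathrm{ADD}_{\pm P}$ is attainable with $r=w$. By Lem. 4.2.2, so are the updates

$$y\leftarrow P+\mathrm{ReLU}(y-P)=\max\{y,P\},\qquad y\leftarrow P-\mathrm{ReLU}(P-y)=\min\{y,P\}.$$

Evaluate one max–min string in each output register, and conclude as before. ∎

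### A.6 Proof of Thm. 5.1.3

Let $\mathbb B^n$ and $\mathbb S^{n-1}$ be the Euclidean unit ball and sphere. For $(e,z)\in\mathbb S^{d-1}\times\mathbb B^m$, we build two patterns $\pi_\pm(e,z)$, continuous in $(e,z)$, with

$$f(\pi_\pm(e,z))=\pm z.\tag{5}$$

*Sequences, $T\ge m+1$.* Let $f_j=\langle\alpha,S^j\alpha\rangle$ for $j\in[m]$. Use a single node, observed at time $m+1$. Put $\alpha(m+1-j)=z_je$ for $j\in[m]$, put $\alpha(m+1)=\pm e$, and set all later attributes to zero. Then (5) holds.

*Graphs, $N\ge m+2$.* Let $\rho=1/(3m+1)$ and $c_j=(3j\rho,0,\dots,0)$ for $0\le j\le m$. The cubes $c_j+[-\rho,\rho]^d$ are disjoint and lie in $[-1,1]^d$. Choose continuous functions $\chi_j$ equal to $1$ on the $j$-th cube and $0$ on the other cubes. For $j\in[m]$, let

$$f_j(G,v,t)=\rho^{-2}\sum_{u\in ne_v(t)}\chi_j(\alpha_u(t))\,\langle\alpha_v(t),\alpha_u(t)-c_j\rangle.$$

This function is continuous and invariant. Let every snapshot be the complete graph on $N$ nodes, with all edge attributes equal to $\mathbf 1$. Give two nodes $v_\pm$ the attributes $\pm\rho e$. Give $m$ further nodes the attributes $c_j+\rho z_je$, and give the rest the attribute $0$. Then $\pi_\pm=(G,v_\pm,1)$ satisfy (5).

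*The difference of the two states.* For a given network, let $D_i(e,z)$ be the value of $\mathbf h^{(i)}$ at $\pi_+$ minus its value at $\pi_-$. It has two properties.

1. $D_i$ is continuous, and $D_i(-e,-z)=-D_i(e,z)$. The products $z_je$ do not change under this sign flip. So the flip exchanges the two sequences, or exchanges the attributes of $v_+$ and $v_-$.
2. The arguments of $\sigma$ in layer $i$ at $\pi_+$ and $\pi_-$ differ by $M_iD_{i-1}$. For sequences, $M_i=W_i$, because both runs have the same past. For graphs, $M_i=W_i-U_i$, because all other neighbors are shared.

Suppose that a network of width at most $w=d+m-1$ has $\max|f-\varphi|<1$. Add idle neurons so that every layer has dimension exactly $w$, and note that $w\ge d$. Perturb each $W_i$ so that $M_i$ is injective. Replace $\sigma(s)$ by $\sigma(s)\pm\delta s$, with the sign that makes it strictly monotone. By compactness, the error stays below $1$ if these changes are small.

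Since $D_0\ne0$, property 2 now shows that $D:=D_L$ never vanishes on $\mathbb S^{d-1}\times\mathbb B^m$. By (5), we have $|CD(e,z)-2z|<2$. Therefore

$$\langle D(e,z),C^\top z\rangle>0\qquad\text{whenever }|z|=1.\tag{6}$$

In particular $C^\top z\neq0$ for these $z$. Extend $D$ to $\mathbb B^d\times\mathbb S^{m-1}$ by

$$D(se,z)=s\,D(e,z)+(1-s)\,C^\top z,\qquad 0\le s\le1.$$

The extension is continuous and odd. By (6), it has a positive inner product with $C^\top z$, so it does not vanish.

We have obtained a continuous, odd, nowhere vanishing map $\partial(\mathbb B^d\times\mathbb B^m)\to\mathbb R^w$. Radial projection is an odd homeomorphism from this boundary onto $\mathbb S^w$. But the Borsuk–Ulam theorem states that every continuous odd map $\mathbb S^w\to\mathbb R^w$ has a zero. This is a contradiction. ∎

### A.7 Proof of Cor. 5.1.5

*Part 1.* Take $T=1$ and $k=0$. Two patterns on the complete graph with $N$ nodes are equivalent exactly when a permutation of the nodes carries one to the other. So equivariant maps correspond to invariant functions on this compact set of patterns. The argument of A.5 gives the upper bound, and Thm. 5.1.3 gives the lower bound.

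*Part 2.* On graphs of degree at most $\Delta$, all arguments of the activation of the given network stay in a fixed bounded interval. Replace the activation by a polynomial $p$ that is close to it on a slightly larger interval. This changes the output by a uniformly small amount.

A layer now solves $\mathbf h=p(X+RS\mathbf h)$, where by induction $X$ consists of tree polynomials. Starting from $\mathbf h=0$, the solution is reached after $T$ substitutions. So the outputs are tree polynomials. Apply Thm. 4.2.4 as in A.5, with $\mathcal G$ the class of all graphs of degree at most $\Delta$. ∎

### A.8 Proof of Thm. 5.2.1

*Reduction to continuous $f$.* The tree polynomials have a countable spanning set. It defines a continuous map $\Pi:\mathcal D_{N,T}\to\mathbb R^{\mathbb N}$ whose fibers are the equivalence classes. Write $f=\bar f\circ\Pi$ on the compact image of $\Pi$.

For a Borel set $B$, the set $\bar f^{-1}(B)=\Pi(f^{-1}(B))$ and its complement are both analytic. So $\bar f$ is Borel, by Souslin's theorem. By the theorems of Lusin and Tietze, $f$ then agrees with a continuous invariant function outside a set of probability at most $\lambda/3$. We replace $f$ by that function.

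*Space partitioning.* Let $\nu$ be a finite Borel measure on $[-K,K]^p$. Cut $[-K,K]$ finely at points that are not atoms of any marginal of $\nu$, and delete short open intervals around the cuts. This leaves disjoint, nondegenerate closed intervals $I_1,\dots,I_n$. Their $p$-fold products are the *cells*. The cells can be made arbitrarily small while missing arbitrarily little mass.

*Coding the input.* Let $\nu(B)$ be the expected number of pairs $(u,t)$ with $\alpha_u(t)\in B$. Choose small cells in $[-1,1]^d$ that contain all node attributes with probability at least $1-\lambda/3$. Let $\ell$ be continuous with $\ell=i$ on $I_i$, and put

$$c(x)=x_1+3\sum_{j=2}^dn^{j-2}\ell(x_j).$$

Different cells have disjoint compact intervals as images. Hence some continuous $\gamma:\mathbb R\to[-1,1]^d$ maps each image to the center of its cell.

Let $f'$ be $f$ evaluated after every node attribute $x$ is replaced by $\gamma(c(x))$. By uniform continuity, small enough cells give $|f-f'|\le\varepsilon/3$ with probability at least $1-\lambda/3$.

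*Coding the output.* Choose cells in $\mathbb R^m$ of diameter at most $\varepsilon/3$ that contain $f'$ with probability at least $1-\lambda/3$. Pick a point $q$ in each cell, with pairwise different first coordinates $q_1$. Choose a continuous $c':\mathbb R^m\to\mathbb R$ equal to $q_1$ on the cell of $q$. For $2\le j\le m$, choose a continuous $\gamma_j$ with $\gamma_j(q_1)=q_j$ for all these points.

*The network.* Take $w=r=\max\{d,m,2\}$. By Prop. 4.1.3 and Thm. 4.2.4, adding to one register any continuous invariant function of the other registers is attainable. Starting from $\alpha$ padded with zeros, perform the following steps.

1. Turn register 1 into $c(\alpha)$, and clear the other registers.
2. Add to register 2 the value $c'\circ f$ of the graph whose attributes are $\gamma$ applied to register 1. This is a continuous invariant function of register 1.
3. Move register 2 to register 1, and clear the others. For $2\le j\le m$, add $\gamma_j$ of register 1 to register $j$.

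Whenever $f'$ lies in the cell of $q$, the first $m$ registers now hold $q$. A block that approximates these steps within $\varepsilon/3$ gives the required network.

*Lower bounds.* We use one-node graphs at time $1$, and targets of the form $F(\alpha_v(t))$.

- *Width less than $d$.* The network is constant along some direction. Take the uniform measure and $F_1(x)=|x|^2$. On any line, $F_1$ is within $\varepsilon$ of a given constant on a set of length at most $2\sqrt{2\varepsilon}$. So the probability of success is $O_d(\sqrt\varepsilon)$.
- *Width less than $m$.* The outputs lie in an affine hyperplane. Take the uniform measure on $m+1$ points that $F$ maps to the vertices of a nondegenerate simplex. Approximation fails for $\lambda<1/(m+1)$ and small $\varepsilon$.
- *Width $1$ with $d=m=1$.* The network is monotone, so it cannot approximate the values $0,1,0$ on three equally likely points in increasing order. ∎

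## References

1. S. Beddar-Wiesing, G. A. D'Inverno, C. Graziani, V. Lachi, A. Moallemy-Oureh, F. Scarselli, J. M. Thomas. Weisfeiler–Lehman goes dynamic: An analysis of the expressive power of graph neural networks for attributed and dynamic graphs. arXiv:2210.03990.
2. F. Scarselli, M. Gori, A. C. Tsoi, M. Hagenbuchner, G. Monfardini. Computational capabilities of graph neural networks. IEEE Trans. Neural Networks 20 (2009).
3. G. A. D'Inverno, M. Bianchini, M. L. Sampoli, F. Scarselli. On the approximation capability of GNNs in node classification/regression tasks. arXiv:2106.08992.
4. K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.
5. C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI 2019.
6. W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR 2021.
7. F. Geerts, J. L. Reutter. Expressiveness and approximation properties of graph neural networks. ICLR 2022.
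8. T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS 2023.
9. C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. ICML 2024.
10. E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. JMLR 23 (2022).
11. A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
12. A. Loukas. What graph neural networks cannot learn: Depth vs width. ICLR 2020.
13. N. Segol, Y. Lipman. On universal equivariant set networks. ICLR 2020.
14. T. Furuya, M. de Hoop, G. Peyré. Transformers are universal in-context learners. ICLR 2025.
15. B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
16. J. Johnson. Deep, skinny neural networks are not universal approximators. ICLR 2019.
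17. P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT 2020.
18. S. Park, C. Yun, J. Lee, J. Shin. Minimum width for universal approximation. ICLR 2021.
19. N. Kim, C. Min, S. Park. Minimum width for universal approximation using ReLU networks on compact domain. ICLR 2024.
20. G. Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873.
21. C. Song, G. Hwang, J. Lee, M. Kang. Minimal width for universal property of deep RNN. JMLR 24 (2023).
22. M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM J. Comput. 21 (1992).
23. K. Bringmann, C. Ikenmeyer, J. Zuiddam. On algebraic branching programs of small width. J. ACM 65 (2018).
24. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. J. Graph Theory 64 (2010).
25. P. Tabuada, B. Gharesifard. Universal approximation power of deep residual neural networks via nonlinear control theory. ICLR 2021.
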